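\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,paralist,fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Vor}{\mathrm{Vor}}
\newcommand{\rVor}{\mathrm{rVor}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\td}{\mathrm{td}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\E}{\mathbb{E}}

\title{Nash Equilibria in Voronoi Games on Random Temporal Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the temporal Voronoi game, each player picks a vertex of a temporal graph and wins the vertices that she reaches first. In the reverse game of Pawlowski and Froese, she wins the vertices that reach her first. We show that the two games have opposite typical behavior. Take an Erd\H{o}s--R\'enyi graph with $n$ vertices and edge probability at least $(\ln n+\ln\ln n)/n$, for example the complete graph, and let each edge appear once, in uniformly random order. For every fixed number $k\ge2$ of players, with high probability the classic game has a pure Nash equilibrium and the reverse game has none. In this model we also determine the asymptotic equilibrium payoffs of the classic game, and we show that the smallest switching cost which creates an equilibrium in the reverse game is $\Theta(n/\sqrt{\ln n})$.
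\end{abstract}

\section{Introduction}

Voronoi games on graphs~\cite{DT07} model competition for influence in a network. Every player occupies a vertex and collects the vertices that are closest to her. In a temporal graph, the edges are available only at certain times, and distance depends on the direction of travel. This gives two games. In the \emph{classic} temporal Voronoi game of Boehmer et al.~\cite{BFHLNR21}, the players travel to the vertices. In the \emph{reverse} game of Pawlowski and Froese~\cite{PF24}, the vertices travel to the players.

How much does the direction matter? Pawlowski and Froese compared the games for two players on many graph classes. On most classes, small counterexamples show that neither game guarantees a pure Nash equilibrium. Where the games differ, neither is consistently the more stable one. Such worst-case results do not tell whether a typical temporal graph has an equilibrium, or whether the direction matters on it. They also leave open two questions raised in~\cite{PF24}: what happens with more than two players, and what happens if changing one's position has a cost? We answer these questions for random temporal graphs.

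\paragraph*{Related Work.}
The closest works are~\cite{BFHLNR21,PF24}. They show, for instance, that temporally connected trees guarantee a two-player equilibrium only in the reverse game, and monotonically growing cycles only in the classic game. Etesami and Ba\c{s}ar~\cite{EB14} bounded the payoffs of randomly placed players in the related diffusion game on static random graphs. We know of no earlier result on equilibria of either temporal Voronoi game on random temporal graphs.

Our random model is that of Casteigts et al.~\cite{CRRZ21}, who determined its reachability thresholds. Our explorations are versions of their foremost and hindmost trees. Analyzing such a process through exponential waiting times follows Janson~\cite{Janson99}. The comparison with a Yule tree is a continuous-time form of the coupling with random recursive trees by Broutin, Kam\v{c}ev and Lugosi~\cite{BKL23}. For the classic game we use the size of a union as a potential, an idea that appears for split graphs in~\cite[Theorem~13]{PF24} (see also~\cite{FHKO22}).

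\paragraph*{Our Contributions.}
Let $\Gg(n,d)$ be the random graph with edge probability $d/n$ whose edges appear once each, in uniformly random order. Fix $k\ge2$ and let $\ln n+\ln\ln n\le d\le n$. This range starts just above the connectivity threshold of the underlying graph and ends at the clique. We prove that the following holds with high probability (see Table~\ref{tab:results}).
\begin{compactitem}
\item The reverse game has no Nash equilibrium. In every profile some player can gain $\Omega(n/\sqrt{\ln n})$ vertices, and this order is tight (Theorem~\ref{thm:rev}).
\item The classic game has a Nash equilibrium. In every equilibrium, every player wins a fraction $1-(k-1)\ln\frac{k}{k-1}+o(1)$ of the vertices (Theorem~\ref{thm:classic}).
\end{compactitem}
In particular, almost every ordering of the edges of $K_n$ separates the two games. This may be surprising, since the model is invariant under time reversal. However, time reversal turns earliest arrival into latest departure, so it does not exchange the games.

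Informally, the reason is as follows. In the classic game, the strength of a position is essentially one number, the size of its head start. In the reverse game, it is a whole curve, which records how many vertices arrive by each time. The best of the $n$ available curves are staircases with about $\sqrt{\ln n}$ steps. A rival loses nothing if her own steps come only just before the next step of her opponents, and such delayed curves are much more frequent. Hence some vertex offers a curve that is both delayed and higher.

\begin{table}[t]
\centering\small
\caption{Overview of results. The row marked with $^*$ is from~\cite{PF24}. The other rows hold with high probability on $\Gg(n,d)$ for fixed $k\ge2$ and $\ln n+\ln\ln n\le d\le n$.}
\label{tab:results}
\medskip
\begin{tabular}{lcc}
\toprule
 & \textbf{Classic} & \textbf{Reverse}\\
\midrule
Equilibrium on all temporal cliques ($k=2$)$^*$ & no & no\\
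Equilibrium on $\Gg(n,d)$ & yes (Thm.~\ref{thm:classic}) & no (Thm.~\ref{thm:rev})\\
Switching cost needed for stability & $0$ & $\Theta(n/\sqrt{\ln n})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{Organization of the Paper.}
Section~\ref{sec:prel} contains the definitions and our tools for exploring the random graph. Section~\ref{sec:rev} treats the reverse game and Section~\ref{sec:classic} the classic game. Section~\ref{sec:conc} lists open questions.

\section{Preliminaries}\label{sec:prel}

Throughout, $k\ge2$ is fixed, $n$ is large, and implicit constants may depend on $k$. We write
\[[k]:=\{1,\dots,k\},\qquad L:=\ln n,\qquad M_0:=e^{L^{1/3}},\qquad f(x):=\frac{x}{1+x}.\]
An event holds \emph{with high probability} (w.h.p.) if its probability is $1-o(1)$, and \emph{with overwhelming probability} (w.o.p.) if it is $1-n^{-\omega(1)}$. All our w.o.p.\ bounds are uniform, so polynomially many of them hold simultaneously. Exponential random variables have mean~1.

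\paragraph*{Temporal Graphs.}
A \emph{temporal graph} $\Gg=(V,(E_t)_{t\ge1})$ has an edge set $E_t$ for each time step $t$. A \emph{temporal walk} traverses edges at strictly increasing times at which they are present. The \emph{temporal distance} $\td(u,v)$ is the earliest time at which a temporal walk from $u$ arrives at $v$. It is $0$ if $u=v$ and $\infty$ if there is no such walk. Distances from and to sets are minima over their elements.

\paragraph*{(Reverse) Temporal Voronoi Games.}
Each player $i\in[k]$ chooses a \emph{position} $p_i\in V$. In $\Vor(\Gg,k)$, she wins $v$ if $\td(p_i,v)<\td(p_j,v)$ for all $j\ne i$. In $\rVor(\Gg,k)$, she wins $v$ if $\td(v,p_i)<\td(v,p_j)$ for all $j\ne i$. Her \emph{payoff} $u_i$ is the number of vertices she wins. A profile $(p_1,\dots,p_k)$ is \emph{stable under switching cost $c$} if no player can gain more than $c$ by changing only her own position. For $c=0$, it is a (pure) \emph{Nash equilibrium}.

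\paragraph*{Random Temporal Graphs.}
Let $|V|=n$ and give each pair of vertices an independent uniform \emph{label} in $[0,n]$. The edges of $\Gg(n,d)$ are the pairs with label at most $d$. The set $E_t$ consists of the edge with the $t$-th smallest label, and it is empty once all edges are used up. The games depend only on the order of the edges, so we measure temporal distances in labels.

For an interval $I$ and $S\subseteq V$, let $\Out_I(S)$ be the set of vertices reachable from $S$ by temporal walks with labels in $I$. Let $\In_I(S)$ be the set of vertices that reach $S$ in this way. Both sets contain~$S$.

\paragraph*{Explorations.}
A \emph{forward exploration} from $S$ in $I\subseteq[0,2L]$ moves a clock upwards through $I$. It maintains a forest with root set $S$ and \emph{watches} the pairs with exactly one endpoint in the forest. A watched pair \emph{rings} when the clock meets its label. The outer endpoint then becomes a child of the inner one. The final vertex set is $\Out_I(S)$. A \emph{backward exploration} moves the clock downwards and yields $\In_I(S)$.

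Given everything observed, the labels of the pairs that have not rung are independent. Each is uniform on the times at which its pair has not been watched. At such a time, the pair therefore rings at a rate between $1/n$ and $1/(n-2L)$.

W.o.p.\ every vertex lies in at most $L^2$ pairs with label at most $2L$. We abort if the revealed labels ever violate this bound, and we do not mention this negligible event again. Thus, at previously unwatched times, a vertex rings with one of $m$ given vertices at total rate
\begin{equation}\label{eq:rate}
(m+O(L^2))/n.
\end{equation}

\begin{lemma}\label{lem:growth}
Suppose that nothing has been watched in $I$, and let $L^2\le|S|\le\sqrt n$. W.o.p., for all $t\le|I|$, the size of a forward or backward exploration from $S$ after running for time $t$ is
\[\bigl(1+O(L/\sqrt{|S|})\bigr)\,n f(|S|e^t/n).\]
\end{lemma}

\begin{proof}
Let $s:=|S|$. At size $i$, at most $L^2\min\{i,n-i\}$ of the watched pairs have rung before. So the forest grows at rate $(1+O(L^2/n))\,i(n-i)/n$. Continue the process at these rates beyond the end of $I$. The time needed to reach size $m$ is
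\[\bigl(1+O(L^2/n)\bigr)\sum_{i=s}^{m-1}W_i\Bigl(\frac1i+\frac1{n-i}\Bigr)\]
with independent exponential $W_i$. For $m\le n-s$, the coefficients are at most $2/s$ and their squares sum to $O(1/s)$. By Bernstein's inequality, w.o.p.\ this time is $\ln\frac{m}{n-m}-\ln\frac sn+O(L/\sqrt s)$ for all such $m$. Solving for $m$ and using $f(xe^\delta)\le e^\delta f(x)$ for $\delta\ge0$ gives the claim up to size $n-s$. It extends to larger sizes by monotonicity, since $s/n\le L/\sqrt s$.
\end{proof}

In a \emph{Yule forest}, every node gives birth at rate~1, independently. The size of a Yule tree of age $t$ is geometric with success probability $\pi=e^{-t}$. It can be realized as $\lceil w/\ln\frac1{1-\pi}\rceil$ with $w$ exponential, and then
\begin{equation}\label{eq:geom}
|\text{size}-we^t|\le w+1.
\end{equation}

\begin{lemma}\label{lem:yule}
Let $M_0\le M\le n^{1/5}$. Explore in $I$ while ignoring at most $n/M^2$ forbidden vertices, and stop if the forest exceeds $M$ nodes. Suppose that no pair of non-forbidden vertices has been watched in $I$ before. Then the forest, with its birth times, has density $1+O(L/M)$ with respect to a Yule forest stopped in the same way. Given the forest, with probability $1-O(M^2L/n)$ no further pair of its vertices has a label in $I$.
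\end{lemma}

\begin{proof}
By \eqref{eq:rate}, every node gives birth at rate $1+O(M^{-2})$, whatever the history. The density is the product of the rates at the at most $M$ births, times the exponential of the integrated difference of the total rates. This is $\exp(O(M^{-1}+LM^{-1}))$. Any further pair has its label in $I$ with conditional probability $O(L/n)$.
\end{proof}

\begin{corollary}\label{cor:sample}
Let $|I|=O(\ln L)$, and suppose that every pair watched in $I$ so far meets a set $F$ with $|F|\le M_0$. Consider a property that a Yule tree of age $|I|$ has with probability at least $e^{L^{0.4}}/n$. Then w.o.p.\ one finds at least $L$ disjoint exploration trees outside $F$ which have this property and at most $M_0$ nodes each. The explorations use at most $n/M_0^2$ vertices in total.
\end{corollary}

\begin{proof}
Run $\lfloor n/M_0^4\rfloor$ explorations as in Lemma~\ref{lem:yule} with $M=M_0$. Start each at a new vertex, and forbid $F$ and all vertices used before. A Yule tree of age $O(\ln L)$ has at most $M_0$ nodes w.o.p. So each exploration succeeds with conditional probability at least $e^{L^{0.4}}/(2n)$. The number of successes thus dominates a binomial variable with mean $L^{\omega(1)}$.
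\end{proof}

\section{Reverse Temporal Voronoi Games ($\rVor$)}\label{sec:rev}

This section is devoted to our main result.

\begin{theorem}\label{thm:rev}
For every $k\ge2$ there are $c,C>0$ such that, for $\ln n+\ln\ln n\le d\le n$, the following holds w.h.p.\ in $\rVor(\Gg(n,d),k)$.
\begin{compactenum}[(1)]
\item In every profile, some player can gain at least $cn/\sqrt{\ln n}$. In particular, there is no Nash equilibrium.
\item Some profile is stable under switching cost $Cn/\sqrt{\ln n}$.
\end{compactenum}
\end{theorem}

We first reduce the game to a contest between random curves. We then estimate how rare the strong curves are, and finally derive the theorem.

\subsection{From Positions to Curves}

In this section, \emph{time $t$} refers to the label $L+t$. The \emph{window} is $H=[t_-,t_+]:=[-10\ln L,\ln L]$, and we put $\sigma:=e^{t_-}=L^{-10}$. By our assumption on $d$, all pairs with times in $H$ are edges.

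A \emph{curve} is a nondecreasing right-continuous function $X\colon\mathbb R\to[0,\infty)$ that is zero before $t_-$ and constant from $t_+$ on. Let $W,W_1,W_2$ be independent exponential variables. For curves $X$ and $Y$, let $T_X$ be the first time with $WX(t)\ge W_1$, and let $T_Y$ be the first time with $WY(t)\ge W_2$. Both may be infinite. Define
\begin{equation}\label{eq:phi}
\Phi(Y,X):=\Pr[T_Y<T_X]=\E\bigl[1-e^{-WY(T_X-)}\bigr]=\E\bigl[e^{-WX(T_Y)};\,T_Y<\infty\bigr].
\end{equation}
So $\Phi$ is nondecreasing in $Y$, nonincreasing in $X$, and 1-Lipschitz in each argument for the supremum norm. Since $\E e^{-Wx}=1-f(x)$, we have
\begin{align}
\Phi(Y,X)&=\sum_t\bigl[f(Y(t)+X(t))-f(Y(t-)+X(t))\bigr]&&\text{if $Y$ is a step function,}\label{eq:step}\\
\Phi(Y,X)&=\int\frac{Y'(t)\,dt}{(1+Y(t)+X(t))^2}&&\text{if $Y$ is Lipschitz continuous.}\label{eq:cont}
\end{align}
For $Q\subseteq V$ and $t\in H$, let $S_Q(t):=\In_{[L+t_-,L+t]}(Q)$ and $X_Q(t):=\sigma|S_Q(t)|$. The next lemma links $\Phi$ to the payoffs.

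\begin{lemma}\label{lem:payoff}
Condition on the edges in the window and their labels. Let $A,B\subseteq V$ with $|S_B(t_+)|\le M_0$. Let $R(t)\subseteq S_A(t)$ be an increasing right-continuous family of sets of size at most $M_0$ that is empty before $t_-$ and changes $O(L^2)$ times. Suppose that $R(t)\setminus R(t-)$ is disjoint from $S_B(t)$ for all $t\in H$. Then w.o.p.\ at least
\[n\bigl(\Phi(\sigma|R|,X_B)-O(L^{-2})\bigr)\]
vertices $v$ satisfy $\td(v,A)<\td(v,B)$.
\end{lemma}

\begin{proof}
Write $\In(S)$ for $\In_{[0,L+t_-]}(S)$. For every given $S$ with $|S|\le2M_0$, w.o.p.
\[|\In(S)|/n=f(\sigma|S|)+O(L^{-4}).\]
For $|S|\ge L^2$, this follows from Lemma~\ref{lem:growth} and $f(x)\le\sqrt x$. For smaller $S$, compare with a superset of size $\lceil L^2\rceil$.

For a time $t$ at which $R$ changes, consider the set $\In(R(t)\cup S_B(t))\setminus\In(R(t-)\cup S_B(t))$. Its vertices satisfy $\td(v,A)\le L+t<\td(v,B)$. It lies in $\In(R(t))\setminus\In(R(t-))$, so these sets are disjoint for different $t$. The two unions differ in exactly $|R(t)|-|R(t-)|$ elements, and the smaller one has at most $|R(t-)|+|S_B(t)|$ elements. As $f$ is concave, the size of the set divided by $n$ is at least the term for $t$ in \eqref{eq:step}, minus $O(L^{-4})$. Now sum over $t$.
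\end{proof}

Next, we describe the distribution of the curves. Let $\mu_j$ be the law of
\[X(t)=\sum_{t_i\le t}w_ie^{t_i},\]
where the $t_i$ form a Poisson process of rate $j$ on $H$ and the $w_i$ are independent exponential variables. Put $\cost(X):=\int e^{-t}\,dX(t)=\sum_iw_i$. In terms of the ordered jump times and the jump heights, $\mu_1$ has density
\begin{equation}\label{eq:density}
e^{-|H|}\,e^{-\cost(X)}\prod_ie^{-t_i}.
\end{equation}

Consider a forest grown backwards through $H$. A \emph{branch} is the subtree of a child of a root, and its \emph{time} is the birth time of that child. The \emph{branch curve} maps $t$ to $\sigma$ times the total size of the branches with time at most $t$.

\begin{lemma}\label{lem:curves}
Let $j\le k$.
\begin{compactenum}[(1)]
\item The branch curve of a Yule forest with $j$ roots can be coupled with $X\sim\mu_j$ such that both have the same jump times and w.o.p.\ differ by at most $L^{-8}$ everywhere.
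\item Let $|Q|=j$. W.o.p.\ $|S_Q(t_+)|\le M_0$. For every measurable set $\Ee$ of step curves, with probability at least $1-2\mu_j(\Ee)-n^{-\omega(1)}$ one finds a step curve $X\notin\Ee$ with $X_Q\le X+L^{-7}$. Only pairs meeting $S_Q(t_+)$ are watched for this, and only in the window.
\end{compactenum}
\end{lemma}

\begin{proof}
(1) The branch times form a Poisson process of rate $j$. The branches are independent Yule trees of ages $t_i-t_-$. By \eqref{eq:geom}, the total error is at most $\sigma\sum_i(w_i+1)$. Since $\E\exp(\frac12\sum_i(w_i+1))=L^{O(1)}$, this sum is at most $L^2$ w.o.p.

(2) Explore backwards from $Q$, and also watch the pairs inside the forest. Suppose that such a pair rings and offers an endpoint $z\notin Q$ an arrival at $Q$ that is earlier than the time of its present branch. Then $z$ is born again as a child of the other endpoint. Its old node stays in the forest as a dummy, and dummies produce further dummies at rate~1.

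By induction over the rings, the branch time of the current node of $z$ is the earliest arrival time from $z$ at $Q$ using the labels that the clock has passed. Hence $X_Q$ exceeds the branch curve by at most $\sigma j$. Up to size $M_0$, all nodes still give birth at rate $1+O(M_0^{-2})$. As in Lemma~\ref{lem:yule}, the stopped forest has density at most $2$ with respect to the stopped Yule forest, so w.o.p.\ it is not stopped. Now draw $X$ from its conditional law given the forest under the coupling in~(1).
\end{proof}

\subsection{Rare Curves}

For a parameter $b\in[L/3,L]$, let $t_0:=-\ln(2kb)$ and $J:=[t_0,t_0+2\ln b]\subseteq H$. On $J$, define
\[a(t):=e^{(t-t_0)/2}\in[1,b],\qquad\rho:=b/a,\qquad\kappa:=\rho^{-1/2}\le1,\qquad Z=Z_b:=(a-1)/k.\]
Extended by constants outside $J$, the function $Z$ is a curve. It serves as our benchmark. We will use the identities $e^{-t}a=2k\rho$ and $e^{-t}Z'=\rho$, as well as
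\[\int_J\rho=2b-2,\qquad\int_J\sqrt\rho=4\sqrt b-4,\qquad\Lambda(b):=\int_J(\rho-2\sqrt\rho)=2b-8\sqrt b+6.\]
All estimates below are uniform in $b$. The first one shows that it is unlikely to win a proportional share against the benchmark.

\begin{lemma}\label{lem:upper}
Let $j\in[k-1]$, $\theta:=2k^2b/(k-j)$ and $z\in\{1,2\}$. Let $X\sim\mu_j$ have $N$ jumps. Then
\[\E\Bigl[z^N\exp\Bigl(\theta\Bigl(\frac{k-j}{k}-\Phi((k-j)Z,X)\Bigr)\Bigr)\Bigr]\le\exp\bigl(-j\Lambda(b)+4j(z-1)\sqrt b+O(\ln L)\bigr).\]
\end{lemma}

\begin{proof}
Write $X=jZ+a\xi$ on $J$. Then $1+(k-j)Z+X=a(1+\xi)$, so $\xi>-1$. By \eqref{eq:cont},
\begin{equation}\label{eq:exponent}
\theta\Bigl(\frac{k-j}{k}-\Phi((k-j)Z,X)\Bigr)=2k+k\int_J\rho\,\bigl(1-(1+\xi)^{-2}\bigr).
\end{equation}
Let $h(t):=e^{-t}(1-\kappa(t))$ on $J$, extended continuously by constants. Then $h=0$ after $J$, and $-h'=e^{-t}(1-\frac34\kappa)$ on $J$. Integration by parts gives
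\[\int h\,dX=\int_JX\cdot(-h')=j\int_J(\rho-\sqrt\rho)+2k\int_J\rho\,\xi\,(1-\tfrac34\kappa).\]
For $y\in(0,1]$, the function $1-(1+\xi)^{-2}-2y^3\xi$ is maximal at $1+\xi=1/y$. Its value there is $(1-y)^2(1+2y)\le(1-y^3)^2$. Taking $y^3=1-\frac34\kappa$ yields
\[1-(1+\xi)^{-2}\le2\xi(1-\tfrac34\kappa)+\kappa^2.\]
Since $\rho\kappa^2=1$, it follows that \eqref{eq:exponent} is at most $\int h\,dX-j\int_J(\rho-\sqrt\rho)+O(\ln L)$.

The exponential formula for Poisson processes gives
\[\ln\E\bigl[z^Ne^{\int h\,dX}\bigr]=j\int_H\Bigl(\frac{z}{1-e^th(t)}-1\Bigr)dt=jz\int_J\sqrt\rho+O(\ln L).\]
Indeed, $1-e^th$ equals $\kappa$ on $J$ and $1$ after $J$, and the integral of $(1-e^th)^{-1}-1$ before $J$ is at most $\ln(1/\kappa(t_0))$. The two estimates together prove the claim.
\end{proof}

The next lemma is the key step. Its first part shows that the exponent $\Lambda(b)$ suffices to imitate the benchmark. Its second part shows that a smaller exponent suffices against an opponent with few jumps.

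\begin{lemma}\label{lem:lower}
For a step curve $X$, let $q(X):=\mu_1\{Y:\Phi(Y,X)\ge\Phi(Z,X)-b^{-3/4}\}$.
\begin{compactenum}[(1)]
\item Uniformly in $X$, we have $q(X)\ge\exp(-\Lambda(b)-o(\sqrt b))$.
\item For every constant $K\ge1$ there is $\gamma\in(0,1)$ such that $q(X)\ge\exp(-\Lambda(b)+\gamma\sqrt b)$ whenever $X$ has at most $K\sqrt b$ jumps.
\end{compactenum}
\end{lemma}

\begin{proof}
(1) Cut $J$ into $O(b^{2/5}\ln b)$ \emph{blocks} of equal length $\ell=\Theta(b^{-2/5})$. For block $i$, let $\rho_i$ be the value of $\rho$ at its left end, let $\Delta_i$ be the increment of $Z$, and let $N_i:=\lceil\ell\sqrt{\rho_i}\rceil$.

We define a law $\nu$ on curves $Y$ with independent blocks and no jumps outside $J$. Block $i$ contains $N_i$ jumps. Their times are independent with density $Z'/\Delta_i$. Independently, the vector of their heights is uniform among the positive vectors with sum in $[\Delta_i,(1+1/b)\Delta_i]$. For every function $g\ge0$, we then have
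\begin{equation}\label{eq:mean}
\int g\,dZ\le\E_\nu\int g\,dY\le(1+1/b)\int g\,dZ.
\end{equation}

\emph{Density.} The admissible height vectors of block $i$ have volume at least $\Delta_i^{N_i}/(bN_i!)$. Throughout the block, $e^{-t}\Delta_i^2/Z'(t)=\ell^2\rho_ie^{O(\ell)}$. So \eqref{eq:density} shows that, on the support of $\nu$,
\begin{equation}\label{eq:ratio}
\frac{d\mu_1}{d\nu}(Y)\ge e^{-|H|-\cost(Y)}\prod_i\frac{(\ell^2\rho_ie^{-O(\ell)})^{N_i}}{b\,N_i!^2}\ge\exp\Bigl(-\cost(Y)+2\int_J\sqrt\rho-o(\sqrt b)\Bigr).
\end{equation}
Here we used Stirling's formula in the form $x^{\lceil x\rceil}/\lceil x\rceil!\ge e^xb^{-O(1)}$ for $\ell\le x\le b$.

\emph{Cost.} By \eqref{eq:mean}, $\E_\nu\cost(Y)=\int_J\rho+O(1)$. The contribution of each block lies in an interval of length $O(\ell^2b)=O(b^{1/5})$. The squares of these lengths sum to $O(b^{4/5}\ln b)$. By Hoeffding's inequality, $\cost(Y)\le\int_J\rho+b^{0.45}$ with $\nu$-probability $1-o(1/b)$.

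\emph{Payoff.} Let $t$ lie in a block with left end $s$. Both $Y(t-)$ and $Z(t)$ are at least $Z(s)$, and they differ by $O(\ell)(1+Z(s))$. Also, $\E_\nu Y(t-)\ge Z(t)$. For fixed $W$, Taylor's theorem gives
\[\E_\nu e^{-WY(t-)}\le e^{-WZ(t)}+O(\ell^2)W^2(1+Z(s))^2e^{-WZ(s)}\le e^{-WZ(t)}+O(\ell^2)(1+W^2).\]
Outside $J$ we have $Y\ge Z$. So \eqref{eq:phi} yields $\E_\nu\Phi(Y,X)\ge\Phi(Z,X)-O(b^{-4/5})$. A random variable in $[0,1]$ is at least its mean minus $1/b$ with probability at least $1/b$. Hence the set
\[\Ee:=\Bigl\{Y\in\operatorname{supp}\nu:\ \Phi(Y,X)\ge\Phi(Z,X)-b^{-3/4},\ \cost(Y)\le\int_J\rho+b^{0.45}\Bigr\}\]
has $\nu(\Ee)\ge1/(2b)$. Together with \eqref{eq:ratio}, this proves (1).

(2) Cut $[t_0,t_0+1]$ into \emph{cells} of length $\eta:=1/\lceil2K\sqrt b\rceil$. At least half of them are \emph{free}, meaning that $X$ has no jump in their interior. Let $\varepsilon:=1/(100K)$. On each free cell $[s,s+\eta]$, put
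\[\varphi(s+\eta x):=s+\eta\bigl(x+\varepsilon x(1-x)\bigr),\qquad x\in[0,1],\]
and let $\varphi$ be the identity elsewhere. Write $\delta(t):=\varphi(t)-t\in[0,\eta]$.

Let $Y^\varphi$ arise from $Y$ by delaying each jump from $t$ to $\varphi(t)$ and keeping its height. The map $\varphi$ is an increasing bijection that fixes all jump times of $X$. Therefore $Y^\varphi(T_X-)=Y(T_X-)$, and so $\Phi(Y^\varphi,X)=\Phi(Y,X)$. Changing variables in \eqref{eq:density} gives $q(X)\ge\int_\Ee e^\Gamma d\mu_1$, where
\[\Gamma(Y):=\sum_{\text{jump times }t\text{ of }Y}\bigl(\ln\varphi'(t)-\delta(t)\bigr)+\int e^{-t}\bigl(1-e^{-\delta(t)}\bigr)\,dY(t).\]

On $[t_0,t_0+1]$ we have $\rho\ge b/2$. The integral of $\delta$ over a free cell is $\varepsilon\eta^2/6$. By \eqref{eq:mean}, the integral in $\Gamma$ has $\nu$-expectation at least
\[(1-o(1))\cdot\frac b2\cdot\frac1{2\eta}\cdot\frac{\varepsilon\eta^2}{6}\ge\frac{\varepsilon\sqrt b}{50K}=2\varepsilon^2\sqrt b.\]
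Under $\nu$, the jumps in a cell $[s,s+\eta]$ have intensity $(1+o(1))\sqrt{\rho(s)}$, and $\rho(s)\le b$. On a free cell, $\ln\varphi'$ is bounded and at least $\varepsilon(1-2x)-\varepsilon^2$, which has average $-\varepsilon^2$. So the sum in $\Gamma$ has expectation at least $-(\varepsilon^2+o(1))\sqrt b$.

The blocks contribute to $\Gamma$ independently, each $O(N_i+\ell b\eta)=O(b^{1/10})$ in absolute value. By Hoeffding's inequality, $\Gamma\ge(\varepsilon^2-o(1))\sqrt b$ with $\nu$-probability $1-o(1/b)$. Restricting $\Ee$ to this event and applying \eqref{eq:ratio} proves (2) with $\gamma:=\varepsilon^2/2$.
\end{proof}

For the stable profile, we need curves that stay close to the benchmark at all times. Note that $a\kappa=a^{3/2}b^{-1/2}$ is increasing and at least $b^{-1/2}$.

\begin{lemma}\label{lem:regular}
\leavevmode
\begin{compactenum}[(1)]
\item If $b$ is a perfect square, then with probability at least $\exp(-2b-O(\sqrt b))$ a curve $Y\sim\mu_1$ jumps only in $J$ and satisfies $|Y-Z|=O(a\kappa)$ on $J$.
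\item If a curve $Y$ satisfies $Y\ge(k-1)Z-O(a\kappa)$ on $J$, then $\Phi(Y,X)\ge\Phi((k-1)Z,X)-O(b^{-1/2})$ for every curve $X$.
\end{compactenum}
\end{lemma}

\begin{proof}
(1) Let $b=r^2$, and divide $J$ by the points $\tau_0<\dots<\tau_{r-1}$ with $\rho(\tau_i)=(r-i)^2$. Within each piece, $a$, $\kappa$ and $e^{-t}$ vary by bounded factors. The piece has length $\Theta(\kappa)$, and $Z$ increases on it by $\Theta(a\kappa)$.

Consider the event that $Y$ has exactly one jump in each piece, has no other jumps, and satisfies $Z(\tau_{i-1})<Y(\tau_i)<Z(\tau_i)$ for all $i\ge1$. On this event, $|Y-Z|=O(a\kappa)$. Integration by parts then gives $\cost(Y)\le\int_J\rho+O(\int_J\rho\kappa)\le2b+O(\sqrt b)$. Integrate \eqref{eq:density} over the jump times and the values $Y(\tau_i)$. Apart from the factor $e^{-|H|-\cost(Y)}$, each of the $r-1$ pieces contributes $\Theta(e^{-t}\cdot\kappa\cdot a\kappa)=\Theta(1)$. This proves (1).

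(2) By \eqref{eq:phi} and $\E W^{-1/2}<\infty$, it suffices to show for all $t$ that
\[e^{-WY(t)}-e^{-W(k-1)Z(t)}\le O(b^{-1/2})\,(W+W^{-1/2}).\]
This is trivial before $J$. Let $Y\ge(k-1)Z-Ca\kappa$ with $C\ge1$, and let $t^*\in J$ satisfy $C\kappa(t^*)=1/(2k)$. On $[t_0,t^*]$, both curves are at least $\max\{a-2,0\}/(2k)$. So the difference is at most
\[Cb^{-1/2}\,Wa^{3/2}e^{-W\max\{a-2,0\}/(2k)}.\]
This is $O(b^{-1/2}W)$ for $a\le4$ and $O(b^{-1/2}W^{-1/2})$ for $a>4$. After $t^*$ we have $Y=\Omega(b)$, and we use $e^{-WY}\le(WY)^{-1/2}$.
\end{proof}

\subsection{Profitable Deviations}

\begin{proof}[Proof of Theorem~\ref{thm:rev}\,(1)]
Take $\gamma$ from Lemma~\ref{lem:lower} for $K:=12k$. Define $b_+$, $b_-$ and $\zeta$ by
\[\Lambda(b_+)=L+\tfrac\gamma2\sqrt L,\qquad\Lambda(b_-)=L-\sqrt L,\qquad\zeta:=\frac{\gamma}{8k^2\sqrt L}.\]
Then $b_\pm=L/2+O(\sqrt L)$, so $\sqrt{b_\pm}\ge0.7\sqrt L$. Call a step curve $X$ \emph{exceptional} if
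\begin{compactitem}
\item $\Phi(Z_{b_+},X)<1/k+\zeta$, or
\item $\Phi(Z_{b_-},X)<1/k+\zeta$ and $X$ has more than $8k\sqrt L$ jumps.
\end{compactitem}
Apply Markov's inequality to Lemma~\ref{lem:upper} with $j=k-1$, where $\theta\zeta\le\gamma\sqrt L/4$. With $z=1$ and $z=2$, respectively, the two events have $\mu_{k-1}$-probability at most
\[n^{-(k-1)}e^{-\gamma\sqrt L/4+O(\ln L)}\qquad\text{and}\qquad n^{-(k-1)}\,2^{-8k\sqrt L}\,e^{5k\sqrt L}.\]
Both bounds are $o(n^{-(k-1)})$.

Fix a set $Q$ of $k-1$ vertices. By Lemma~\ref{lem:curves}\,(2), with probability $1-o(n^{-(k-1)})$ we find a non-exceptional $X$ with $X_Q\le X+L^{-7}$. If $X$ has at most $8k\sqrt L\le K\sqrt{b_+}$ jumps, then we apply Lemma~\ref{lem:lower}\,(2) with $b_+$. Otherwise, we apply Lemma~\ref{lem:lower}\,(1) with $b_-$. In both cases,
\[\mu_1\bigl\{Y:\Phi(Y,X)\ge1/k+\zeta-O(L^{-3/4})\bigr\}\ge e^{\gamma\sqrt L/5}/n.\]
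By Lemma~\ref{lem:curves}\,(1) and Corollary~\ref{cor:sample}, w.o.p.\ we find a backward exploration tree outside $S_Q(t_+)$ whose branch curve $Y$ has $\Phi(Y,X_Q)\ge1/k+\zeta/2$. Let $p$ be its root, and let $R(t)$ be the union of its branches with time at most $t$. By Lemma~\ref{lem:payoff} with $A=\{p\}$ and $B=Q$, w.o.p.\ at least $n(1/k+\zeta/3)$ vertices reach $p$ before $Q$.

By the union bound, w.h.p.\ such a vertex $p$ exists for every $Q$. In any profile, some player wins at most $n/k$ vertices. The positions of the others lie in some set $Q$ of $k-1$ vertices. By moving to the corresponding $p$, she gains at least $\zeta n/3$.
\end{proof}

\subsection{A Stable Profile}

\begin{proof}[Proof of Theorem~\ref{thm:rev}\,(2)]
Let $b:=(\lfloor\sqrt{L/2}\rfloor-C_0)^2$, where the integer constant $C_0$ is so large that the probability in Lemma~\ref{lem:regular}\,(1) is at least $e^{\sqrt L}/n$. Then $\Lambda(b)=L-O(\sqrt L)$. Apply Markov's inequality to Lemma~\ref{lem:upper} with $j=z=1$, and then Lemma~\ref{lem:curves}\,(2). This shows that w.h.p.
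\begin{equation}\label{eq:all}
\Phi((k-1)Z,X_{\{p\}})\ge\frac{k-1}{k}-O(L^{-1/2})\qquad\text{for all }p\in V.
\end{equation}
This is a property of the graph, so we may now start revealing the labels afresh.

By Lemma~\ref{lem:curves}\,(1) and Corollary~\ref{cor:sample}, w.o.p.\ we find $k$ disjoint backward exploration trees whose branch curves jump only in $J$ and are within $O(a\kappa)$ of $Z$ there. In particular, a jump at time $t$ has height $O(a(t)\kappa(t))$. Let $P=\{p_1,\dots,p_k\}$ be the set of roots. Let $U$ be the vertex set of the $k$ trees, and let $F$ be the set of all other vertices used. Then $|U|=O(b/\sigma)=L^{O(1)}$ and $|F|\le n/M_0^2$.

Explore forwards from $U$ through the window, ignoring $F$. Every pair rings at rate at most $1/(n-2L)$. So the resulting set $U'$ has size $L^{O(1)}$ in expectation, and hence w.h.p. Consider the pairs inside $U'$ or between $U'$ and $F$, except for the edges of the $k$ trees and of the forward exploration. None of them has rung, and each lies in the window with conditional probability $O(L/n)$. So w.h.p.\ none does. Then every temporal walk in the window that starts in $U$ stays in $U'$. Moreover, the window edges inside $U'$ form a forest, in which deleting $P$ separates all branches from each other.

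Fix a player $i$, let $Q:=P\setminus\{p_i\}$, and let $p\notin Q$. Call a branch of a root in $Q$ \emph{spoiled} if it meets $S_{\{p\}}(t)$, where $t$ is its time. A walk from this branch can enter the root only at time $t$. It then cannot continue to $p$ by time $t$. So a spoiled branch lies in the same component as $p$ after deleting $P$ from the forest. Hence at most one branch is spoiled.

Let $R(t)$ be the union of the unspoiled branches of $Q$ with time at most $t$. As $a\kappa$ is increasing, $\sigma|R|\ge(k-1)Z-O(a\kappa)$ on $J$. Combine Lemma~\ref{lem:payoff} for $A=Q$ and $B=\{p\}$ with Lemma~\ref{lem:regular}\,(2) and \eqref{eq:all}. W.h.p., for all $i$ and $p$, at least $\frac{k-1}{k}n-O(n/\sqrt L)$ vertices reach $Q$ before $p$. So player $i$ wins at most $n/k+O(n/\sqrt L)$ vertices at any position.

It remains to bound the payoffs in $(p_1,\dots,p_k)$ from below. No vertex has the same finite distance to two different positions. Indeed, both walks would end with the edge joining these positions, so one position would be reached earlier. Hence the choice $p=p_i$ above gives $\sum_{j\ne i}u_j\ge\frac{k-1}{k}n-O(n/\sqrt L)$. Summing over $i$ yields $\sum_ju_j\ge n-O(n/\sqrt L)$. With the upper bound on each payoff, we get $u_i\ge n/k-O(n/\sqrt L)$ for all $i$.
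\end{proof}

\section{Temporal Voronoi Games ($\Vor$)}\label{sec:classic}

On the same random graphs, the classic game has an exact equilibrium.

\begin{theorem}\label{thm:classic}
Let $k\ge2$ be fixed and $\ln n\le d\le n$. W.h.p.\ $\Vor(\Gg(n,d),k)$ has a Nash equilibrium, and in every Nash equilibrium every player has payoff
\[\Bigl(1-(k-1)\ln\frac{k}{k-1}+o(1)\Bigr)n.\]
\end{theorem}

\subsection{Head Starts}

In this section, times are labels again. Let $s_0:=10\ln L$ and $s_1:=L/10$. For $P\subseteq V$, define
\[A(P):=\Out_{[0,s_0]}(P),\quad B(P):=\Out_{[0,s_1]}(P),\quad\alpha(P):=e^{-s_0}|A(P)|,\quad\beta(P):=e^{-s_1}|B(P)|.\]
We call $P$ \emph{heavy} if $|P|=k$ and $\alpha(P)\ge(k-\frac1{200})L$.

\begin{lemma}\label{lem:start}
W.h.p.\ the following statements hold.
\begin{compactenum}[(1)]
\item For all $P$ with $|P|\le k$, we have $\alpha(P)\le(|P|+o(1))L$ and $\beta(P)=\alpha(P)+o(1)$.
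\item For all $Q$ with $|Q|<k$, there is a vertex $p$ with $\alpha(Q\cup\{p\})\ge\alpha(Q)+(1-o(1))L$.
\item If $P$ is heavy, then the sets $A(\{p\})$ for $p\in P$ are pairwise disjoint.
\item If $P$ and $P'$ are heavy and $A(P)\ne A(P')$, then $|\beta(P)-\beta(P')|\ge n^{-1/30}$.
\end{compactenum}
\end{lemma}

\begin{proof}
For $x=O(L)$, a Yule tree of age $s_0$ has more than $xe^{s_0}$ nodes with probability $(1+o(1))e^{-x}$.

(1) By Lemma~\ref{lem:yule}, w.h.p.\ $\alpha(\{p\})\le L+\sqrt L$ for all $p$. The first claim follows since $\alpha$ is subadditive. For the second, apply Lemma~\ref{lem:growth} to $A(P)$ in $[s_0,s_1]$. The error in $\beta(P)$ is $O(L\sqrt{|A(P)|}\,e^{-s_0})+o(1)=o(1)$. If $|A(P)|<L^2$, then comparison with a superset shows that both $\alpha(P)$ and $\beta(P)$ are $o(1)$.

(2) Corollary~\ref{cor:sample} yields at least $L$ disjoint forward exploration trees in $[0,s_0]$ with at least $(L-\sqrt L)e^{s_0}$ nodes each. By (1), one of them shares only $O(e^{s_0})$ vertices with $A(Q)$. Let $p$ be its root.

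(3) By Lemma~\ref{lem:yule}, \eqref{eq:geom} and the tail of a sum of $k$ exponential variables, a given $k$-set is heavy with probability at most $n^{-k+1/200+o(1)}$. Given its exploration forest, with probability $1-n^{-1+o(1)}$ no further pair inside $A(P)$ has label at most $s_0$. In that case, the sets $A(\{p\})$ are the trees of the forest. Now take a union bound.

(4) By the same estimate, w.h.p.\ there are at most $n^{1/100}$ heavy sets. Condition on the labels up to $s_0$, and fix $P$ and $P'$. Explore from $A(P)\cup A(P')$ in $[s_0,s_1]$, and apply Lemma~\ref{lem:yule} with $M=n^{1/5}$. Up to an error probability $O(Ln^{-1/5})$, the exploration is not stopped, its trees are independent Yule trees, and no further pair of its vertices has a label in $[s_0,s_1]$.

Then $B(P)$ is the union of the trees rooted in $A(P)$, and likewise for $P'$. So $|B(P)|-|B(P')|$ is a nonempty signed sum of independent geometric variables. It takes each value with probability at most $e^{s_0-s_1}$. Thus the pair violates (4) with probability $O(e^{s_0}n^{-1/30})$. There are at most $n^{1/50}$ pairs.
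\end{proof}

We next show that the head starts determine the payoffs with high precision. Let $D:=\min\{d,2L\}$ and $\varepsilon:=Ln^{-1/20}$. For $1\le x\le y\le L^2$ and $r:=x/y$, define
\[g(x,y):=\int_0^{f(ye^D/n)}\Bigl(1-\frac{r}{1-z+rz}\Bigr)dz.\]
The upper limit is at least $1/2$ and increases with $y$. The integrand is nonnegative, and its derivative in $r$ is at most $-(1-z)$. Hence
\begin{equation}\label{eq:mono}
g(x,y)-g(x,y')\ge\frac{y-y'}{3L^4}\qquad\text{for }1\le x\le y'\le y\le L^2.
\end{equation}

\begin{lemma}\label{lem:race}
Condition on the labels up to $s_1$. Let $S\subseteq S'$ have sizes $xe^{s_1}$ and $ye^{s_1}$, where $1\le x\le y\le L^2$. W.o.p.\ the number of vertices that $S'$ reaches strictly before $S$ using labels in $[s_1,d]$ is $n(g(x,y)+O(\varepsilon))$.
\end{lemma}

\begin{proof}
Run the forward explorations from $S$ and $S'$ simultaneously in $[s_1,D]$. Let $N(t)\le N'(t)$ be their sizes. By Lemma~\ref{lem:growth}, with $z:=f(ye^t/n)$, w.o.p.
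\[\frac{N'(t)}{n}=z+O(\varepsilon)\qquad\text{and}\qquad\frac{N(t)}{N'(t)}=\frac{f(xe^t/n)}{f(ye^t/n)}+O(\varepsilon)=\frac{r}{1-z+rz}+O(\varepsilon).\]
Suppose that the larger exploration grows from size $m$ to $m+1$ at time $t$. The new vertex is reached by $S'$ strictly before $S$ if and only if its parent is outside the smaller exploration. By \eqref{eq:rate}, this has conditional probability $1-N(t-)/m+O(L^2/(n-m))$.

By Azuma's inequality, w.o.p.\ the number of such vertices is within $L\sqrt n$ of the sum of these probabilities. The integrand of $g$ is monotone in $z$ and lies in $[0,1]$. So this sum is $n(g(x,y)+O(\varepsilon))$. The set $S'$ itself has size $O(\varepsilon n)$. If $d>D$, then $D=2L$, and only $O(\varepsilon n)$ vertices are still unreached at time $D$.
\end{proof}

\subsection{Equilibria}

\begin{proof}[Proof of Theorem~\ref{thm:classic}]
We assume the conclusions of Lemma~\ref{lem:start}. Let a player be at $p$, and let $Q$ be the set of positions of the others. She wins $v$ if and only if $\td(Q\cup\{p\},v)<\td(Q,v)$. Apply Lemma~\ref{lem:race} to $B(Q)\subseteq B(Q\cup\{p\})$. W.o.p., for all $p$ and $Q$ with $\beta(Q)\ge1$, her payoff is
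\begin{equation}\label{eq:classicpay}
n\bigl(g(\beta(Q),\beta(Q\cup\{p\}))+O(\varepsilon)\bigr).
\end{equation}

\emph{Existence.} Place the players on a $k$-set $P$ that maximizes $\beta$. By Lemma~\ref{lem:start}\,(1) and~(2), we have $\beta(P)=(k+o(1))L$. So $P$ is heavy, and $\beta(Q)\ge1$ for each $Q=P\setminus\{p\}$ with $p\in P$. Suppose that the player at $p$ moves to $p'$. We may assume $p'\notin Q$, since otherwise she wins nothing. Let $P':=Q\cup\{p'\}$.
\begin{compactitem}
\item Suppose that $P'$ is heavy and $A(P')=A(P)$. By Lemma~\ref{lem:start}\,(3), at both positions she wins exactly the vertices of $A(P)\setminus A(Q)$ within $A(P)$. For $v\notin A(P)$, we have $\td(P,v)=\td(P',v)$. So her payoff does not change.
\item Otherwise, $\beta(P')\le\beta(P)-n^{-1/30}$. This follows from Lemma~\ref{lem:start}\,(1) if $P'$ is not heavy, and from (4) and the choice of $P$ if it is. Since $\varepsilon=o(n^{-1/30}L^{-4})$, her payoff decreases by \eqref{eq:mono} and \eqref{eq:classicpay}.
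\end{compactitem}
Hence the profile is a Nash equilibrium.

\emph{Payoffs.} Consider any Nash equilibrium. Let $P$ be its set of positions, and let $Q_i$ be the set of positions of the players other than $i$. By Lemma~\ref{lem:start}, player $i$ has a deviation $p$ with $\beta(Q_i\cup\{p\})\ge\beta(Q_i)+(1-o(1))L$.

If $\beta(Q_i)<1$, then this deviation wins $(1-o(1))n$ vertices. To see this, enlarge $B(Q_i)$ within $B(Q_i\cup\{p\})$ to size $\lceil e^{s_1}\rceil$ and apply Lemma~\ref{lem:race} with $r=o(1)$. Two players cannot both have such a payoff, so some player $i$ has $\beta(Q_i)\ge1$. For her, \eqref{eq:mono} and \eqref{eq:classicpay} force
\begin{equation}\label{eq:marginal}
\beta(P)-\beta(Q_i)\ge(1-o(1))L.
\end{equation}
Then $\beta(\{p_i\})\ge1$. So $\beta(Q_j)\ge1$ for all $j$, and \eqref{eq:marginal} holds for every player.

The sets $B(P)\setminus B(Q_i)$ are pairwise disjoint. With Lemma~\ref{lem:start}\,(1), this gives $\beta(P)=(k+o(1))L$ and $\beta(Q_i)=(k-1+o(1))L$. By \eqref{eq:classicpay}, every payoff divided by $n$ is, up to $o(1)$,
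\[\int_0^1\Bigl(1-\frac{k-1}{k-z}\Bigr)dz=1-(k-1)\ln\frac{k}{k-1}.\qedhere\]
\end{proof}

\noindent
For two players, each wins a fraction $1-\ln2+o(1)\approx0.307$ of the vertices. So about $39\%$ of the vertices are won by nobody. This quantifies the catch-up effect described in~\cite{BFHLNR21,PF24}.

\section{Conclusion}\label{sec:conc}

On random temporal graphs with $d\ge\ln n+\ln\ln n$ and any fixed number $k\ge2$ of players, the direction of travel w.h.p.\ decides whether a Nash equilibrium exists. The instability of the reverse game is small but has an exact order: a switching cost of $\Theta(n/\sqrt{\ln n})$ is necessary and sufficient to remove it.

Several questions remain. Our results do not cover $d<\ln n$. We expect that the reverse game has an equilibrium w.h.p.\ for $d=c\ln n$ with $0<c<1$, which would make $\ln n$ a threshold. It is also open whether the required switching cost, divided by $n/\sqrt{\ln n}$, converges to a constant, and what happens when $k$ grows with $n$. Finally, one could study random monotonically growing graphs, where edges stay once they have appeared, and the structure of mixed equilibria of the reverse game.

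\end{document}
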